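\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vxi}{\boldsymbol{\xi}}

\begin{document}
\title{Re-Entrant Phase Transitions in Transfer Learning for High-Dimensional Perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transfer learning is expected to hurt when the source and target tasks are dissimilar, and to help once their similarity exceeds a threshold. Dhifallah and Lu proved this for a pair of perceptrons trained by unregularized least-squares regression, and observed it numerically in other settings. We show that their result cannot be extended to all convex losses. Even with a linear teacher and bounded centered noise, the gain from freezing the best fraction of the weights can approximate any nonnegative continuous function of the similarity, up to a scale factor. Positive and negative transfer can alternate any number of times. We then give two conditions under which general convex losses have at most one transition: the teacher is linear with independent noise, or the source weights can be rescaled before they are frozen. Finally, we show that a support vector machine with soft transfer can be helped by an orthogonal source and by an aligned source, while intermediate similarities nearly double its error.
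\end{abstract}

\section{Introduction}

Transfer learning uses a model trained on a source task to assist the training of a target task. When this makes the target model worse, the transfer is called \emph{negative}. The usual explanation is that the tasks are not similar enough. Dhifallah and Lu \cite{DL} made this explanation precise for two high-dimensional perceptrons. They characterized the generalization error for general convex losses. For unregularized least-squares regression, they deduced that transfer is positive exactly when the similarity exceeds an explicit threshold. Their experiments show a single threshold with ridge regularization and with the hinge loss as well.

In this paper, we ask whether the threshold theorem is as general as the error formula from which it was derived. We show that it is not, and that no bound on the number of transitions can replace it. We also show that one additional scalar parameter restores monotonicity in the similarity.

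\subsection{Models and Learning Formulations}

We use the model of \cite{DL}. The source and target tasks have $n_s$ and $n_t$ samples, with labels
\[
y_{s,i}=\varphi(\va_{s,i}^\top\vxi_s),\qquad y_{t,i}=\varphi(\va_{t,i}^\top\vxi_t).
\]
The link $\varphi$ may be probabilistic. The teachers $\vxi_s,\vxi_t\in\R^p$ have cosine similarity $\rho\in[0,1]$. The source vector $\widehat\vw_s$ minimizes
\begin{equation}\label{erm}
\frac1p\sum_i\ell(y_i;\va_i^\top\vw)+\frac\lambda2\|\vw\|^2
\end{equation}
on the source data. The loss is $\ell(y;x)=\widehat\ell(y-x)$ for regression and $\ell(y;x)=\widehat\ell(yx)$ for classification.

\emph{Hard transfer} freezes each coordinate at its source value with probability $\delta$, and minimizes \eqref{erm} on the target data over the remaining coordinates. \emph{Soft transfer} leaves all coordinates free and adds the penalty $\frac\mu2\|\vw-\widehat\vw_s\|^2$. In both cases, the resulting vector $\widehat\vw_t$ predicts the label $\widehat\varphi(\va^\top\widehat\vw_t)$.

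Let $\cE(\rho,\delta)$ be the limiting generalization error of hard transfer, and let $\cE_0=\cE(\rho,0)$ be the error without transfer. The \emph{transfer gain} is
\[
\Gamma(\rho)=\cE_0-\inf_{0\le\delta\le1}\cE(\rho,\delta).
\]
As in \cite{DL}, the phase is decided by the best rate $\delta$. Transfer is positive at $\rho$ if $\Gamma(\rho)>0$, and negative if $\Gamma(\rho)=0$.

\subsection{Main Contributions}

\subsubsection{Arbitrary Phase Diagrams}
Given any two disjoint compact subsets of $[0,1)$, we construct a regression problem in which transfer is positive on the first and negative on the second. More generally, the shape of $\Gamma$ can be prescribed (Theorem~\ref{th_any}). The construction works for all fixed sample ratios $n_s/p\ge n_t/p\ge5$. It uses a linear teacher and an even, strongly convex loss with Lipschitz derivative. In the same class, an orthogonal source can beat an aligned one by an arbitrarily large factor in excess error (Proposition~\ref{pr_large}).

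\subsubsection{Conditions for a Single Threshold}
The noise in this construction is centered but depends on the signal. If it is independent of the signal, then $\Gamma$ is nondecreasing for general convex losses, and we give a formula for the threshold (Theorem~\ref{th_ind}). If the source vector can be multiplied by a tunable scalar, then the gain is nondecreasing for general links too, including those used in binary classification (Theorem~\ref{th_scale}).

\subsubsection{Re-Entrance for a Standard Classifier}
For soft transfer, a positive phase can disappear and return without a specially designed loss or link. We prove this for the hinge loss and the sign teacher (Theorem~\ref{th_svm}).

\subsection{Related Work}

Conditions for positive transfer have been derived for several least-squares procedures \cite{DL,DB,Yang,Tahir,Ghane}. It is also known that the closest source need not be the best. The work nearest to ours is that of Dar and Baraniuk \cite{DB}, who prove this for parameter freezing with a minimum-norm source. There, the source estimator is shrunk, and a source teacher of a different scale can compensate. Non-monotone effects of similarity have also been reported for deep networks \cite{DLB}, for infinitely wide networks \cite{Lauditi}, and for forgetting in continual learning \cite{Lee}. Here both teachers have unit norm, only their angle varies, and the freezing rate is optimized. We know of no earlier result that gives arbitrarily many transitions in this setting, or a single transition for general convex losses. The idea of prescribing a whole error curve comes from \cite{Chen}, where the variable is the number of features.

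Regarding technical tools, we take the scalar characterization of \cite{DL} as given. We study it by lifting it to a convex program in a Hilbert space, following \cite{MRSY,BK}. For independent noise, the resulting equations extend those of \cite{EK,DM}. The maximum-margin constant in Theorem~\ref{th_svm} is classical \cite{EV}, and the benefit of a tuned ridge penalty in that model is studied in \cite{Aubin}.

\subsection{Organization}

Section~\ref{s_ass} lists our assumptions and recalls the characterization of \cite{DL}. Sections~\ref{s_hard} and~\ref{s_soft} state the results for hard and soft transfer. Section~\ref{s_tech} proves them, and Section~\ref{s_con} concludes. The Appendix constructs the loss and link used in Theorem~\ref{th_any}.

\section{Technical Assumptions}\label{s_ass}

Throughout, $S$ and $H$ are standard Gaussian, $Y=\varphi(S)$, and $H$ is independent of $(S,Y)$. For $q\in\R$ and $r\ge0$, we write $X=qS+rH$ and $z=q^2+r^2$. We also write $\kappa=1-\delta$.

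\begin{assump}[Gaussian Features]\label{a_data}
The feature vectors are independent standard Gaussian vectors. The source teacher is $\vxi_s=\rho\vxi_t+\sqrt{1-\rho^2}\,\vxi_r$, where $\vxi_t$ and $\vxi_r$ are uniform on the unit sphere, independent of each other and of the features. As $p\to\infty$, we have $n_s/p\to\alpha_s>0$ and $n_t/p\to\alpha_t>0$.
\end{assump}

\begin{assump}[Loss Function]\label{a_loss}
The following conditions hold.
\begin{itemize}
\item[(a)] The function $\ell(y;\cdot)$ is convex and nonnegative, with subgradients bounded by $C(1+|y|+|x|)$. Both $\E Y^2$ and $\E\ell(Y;0)$ are finite.
\item[(b)] Either $\lambda>0$, or else $\lambda=0$, $\alpha_s,\alpha_t>1$, and $\ell(y;\cdot)$ is strongly convex uniformly in $y$.
\item[(c)] For each $q\in\R$, the function $\ell(Y;\cdot)$ is almost surely differentiable at $qS$, and this derivative is not almost surely zero.
\end{itemize}
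\end{assump}

Condition (c) excludes exact recovery. It holds, for example, for the logistic and hinge losses with binary labels, and for the squared, Huber and absolute losses with continuous additive noise.

\begin{assump}[Prediction Rule]\label{a_pred}
Let $\mathcal G(q,r)=4^{-\upsilon}\E(Y-\widehat\varphi(X))^2$, where $\upsilon=0$ for regression and $\upsilon=1$ for classification. This function is continuous for $r>0$, and is nonincreasing in $q$ when $z$ is held fixed.
\end{assump}

This assumption says that a better aligned student of the same norm predicts at least as well. It holds if $\widehat\varphi$ is the identity and $\E[SY]\ge0$. It also holds if $\widehat\varphi$ is the sign function and $\E[Y\mid S]$ is nondecreasing in $S$.

We now recall \cite[Theorem 1 and Corollary 1]{DL}. Define the Moreau envelope $\mathcal M(x;b)=\min_u\{\ell(Y;u)+(u-x)^2/(2b)\}$, and consider
\begin{equation}\label{scalar}
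\min_{q\in\R,\,r\ge0}\ \sup_{b>0}\ \frac\lambda2z+\alpha\E\mathcal M(X;b)-\frac{\Omega}{2b},
\qquad \Omega=\kappa(z-n)-(q-m)^2 .
\end{equation}
The source task corresponds to $\alpha=\alpha_s$ and $\delta=m=n=0$. We denote its minimizer by $(q_s,r_s)$, and put $N=q_s^2+r_s^2$. Hard transfer with $\delta<1$ corresponds to
\[
\alpha=\alpha_t,\qquad m=\delta\rho q_s,\qquad n=\delta N .
\]
The variable $\sigma$ in \cite[Corollary 1]{DL} is $\kappa/b$. For $\delta=1$, the source is copied, so $(q,r)=(U,V)$ with $U=\rho q_s$ and $V=\sqrt{N-U^2}$. Soft transfer corresponds, after the substitution $b=1/(\mu+\sigma)$, to
\begin{equation}\label{soft}
\min_{q\in\R,\,r\ge0}\ \sup_{b>0}\ \frac\lambda2z+\frac\mu2\big[(q-U)^2+r^2+V^2\big]+\alpha_t\E\mathcal M(X;b)-\frac{r^2}{2b}-\frac{\mu^2V^2b}{2}.
\end{equation}
In each case, the generalization error converges in probability to the value of $\mathcal G$ at the minimizer. All our results concern these limiting values. The statements in \cite{DL} impose $q\ge0$, whereas their proof allows either sign. We follow the proof. The distinction matters only in Theorem~\ref{th_scale}.

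\section{Phase Transitions in the Hard Transfer Formulation}\label{s_hard}

\subsection{Arbitrary Phase Diagrams}

By a \emph{centered linear model}, we mean a regression problem with the following properties.
\begin{itemize}
\item[(a)] The label is $Y=cS+W$, where $c>0$, the noise $W$ is bounded and not identically zero, and $\E[W\mid S]=0$.
\item[(b)] The loss $\widehat\ell$ is nonnegative, even and strongly convex, and has a Lipschitz derivative.
\item[(c)] The function $\widehat\varphi$ is the identity, and $\lambda=0$.
\end{itemize}
These models satisfy Assumptions~\ref{a_loss} and~\ref{a_pred} when $\alpha_s,\alpha_t>1$. Their generalization error is $\E W^2$ plus the \emph{excess error} $(q-c)^2+r^2$. They meet every hypothesis of the threshold theorem \cite[Proposition 1]{DL} except that the loss need not be quadratic.

\begin{theo}[Prescribed Transfer Gain]\label{th_any}
Fix $\alpha_s\ge\alpha_t\ge5$, $\bar\rho\in(0,1)$, $\varepsilon>0$, and a continuous function $f:[0,\bar\rho]\to[0,\infty)$. There exist a centered linear model and a constant $\zeta>0$ such that
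\[
f(\rho)-\varepsilon\le\Gamma(\rho)/\zeta\le f(\rho)\qquad\text{for all }\rho\in[0,\bar\rho].
\]
Wherever $f(\rho)=0$, every rate $\delta>0$ is strictly worse than no transfer. If $\alpha_s>\alpha_t$, the model can be chosen so that copying the source is better than no transfer for all $\rho$ close to $1$.
\end{theo}

Taking $f$ to be the distance to a set gives the following consequence.

\begin{cor}[Prescribed Phases]\label{co_any}
Let $\alpha_s\ge\alpha_t\ge5$, and let $\mathcal P$ and $\mathcal N$ be disjoint nonempty compact subsets of $[0,1)$. There is a centered linear model in which transfer is positive on $\mathcal P$ and negative on $\mathcal N$.
\end{cor}

In our construction, the noise has a large amplitude and the scale $\zeta$ is small. Failures of monotonicity need not be small, however.

\begin{prop}[Orthogonal and Aligned Sources]\label{pr_large}
For all $\alpha_s\ge\alpha_t\ge5$, there is a centered linear model in which the excess error, optimized over $\delta$, is at least $1/32$ at $\rho=1$ and at most $C/\alpha_t^2$ at $\rho=0$. Here $C$ is an absolute constant.
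\end{prop}

Both results come from a mismatch of scale. The loss overestimates the slope $c$, and freezing some coordinates of a poorly aligned source lowers the estimated slope. For each small rate $\delta$, there is therefore a preferred similarity. Rare outliers let us assign a separate cost to each rate, and so choose the similarities at which transfer pays off.

\subsection{Conditions for a Single Threshold}

We first replace centered noise by independent noise. Let $\Psi_b(x)=x-\operatorname{prox}_{b\widehat\ell}(x)$. For $e,b>0$, define
\[
K(e,b)=\lambda b+\alpha_t\E\Psi_b'(W+\sqrt eH),\qquad
R(e,b)=c^2\lambda^2b^2+\alpha_t\E\Psi_b^2(W+\sqrt eH).
\]

\begin{theo}[Independent Noise]\label{th_ind}
Consider regression with $Y=cS+W$, where $c>0$ and $W$ is independent of $S$. Let $\widehat\varphi$ be the identity. Under Assumptions~\ref{a_data} and~\ref{a_loss}, the gain $\Gamma$ is nondecreasing. Transfer is positive for $\rho>\rho_c$ and negative for $\rho<\rho_c$, where
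\begin{equation}\label{thr}
\rho_c=\frac{N+c^2-\bar x}{2cq_s},\qquad
\bar x=\sup\Big\{\frac{e-R/K}{1-K}:\ 0<e<\cE_0-\E W^2,\ b>0,\ K<1\Big\}.
\end{equation}
The threshold may lie outside $[0,1]$, and is $-\infty$ if $\bar x=\infty$.
\end{theo}

\begin{rem}
For the squared loss, \eqref{scalar} depends on the link only through $c=\E[SY]$ and $\E Y^2$. Theorem~\ref{th_ind} therefore covers ridge regression with any nonlinear link having $c>0$, including the ReLU experiments in \cite{DL}. At $\lambda=0$, it gives $\bar x=(\E Y^2-c^2)/(\alpha_t-1)$, and \eqref{thr} becomes the threshold of \cite[Proposition 1]{DL}.
\end{rem}

Next, we allow a general link, but freeze coordinates of $\gamma\widehat\vw_s$ for a scalar $\gamma\in\R$. The source enters \eqref{scalar} only through its overlap and norm, so the parameters become $m=\delta\gamma\rho q_s$ and $n=\delta\gamma^2N$. Denote the resulting value of $\mathcal G$ by $\cE(\rho,\delta,\gamma)$.

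\begin{theo}[Rescaled Source]\label{th_scale}
Under Assumptions~\ref{a_data}--\ref{a_pred}, the gain
\[
\cE_0-\inf_{0\le\delta\le1,\ \gamma\in\R}\cE(\rho,\delta,\gamma)
\]
is nondecreasing in $\rho\in[0,1]$. In particular, there is at most one transition, and it goes from negative to positive transfer.
\end{theo}

This theorem applies to the models of Theorem~\ref{th_any}, and to regularized logistic and hinge classification with a monotone teacher.

\section{Phase Transitions in the Soft Transfer Formulation}\label{s_soft}

In this section, $\varphi$ and $\widehat\varphi$ are the sign function, and $\widehat\ell(x)=(1-x)_+$. Let $\cE_{\rm soft}(\rho)$ be the limiting error of soft transfer.

\begin{theo}[Support Vector Machine]\label{th_svm}
Fix a sufficiently small $\mu_0>0$, and set
\[
\alpha_t=\alpha,\qquad\alpha_s=\alpha^{3/2},\qquad\lambda=\alpha^{-4},\qquad\mu=\mu_0\alpha^{-2}.
\]
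There are constants $0<C_1<C_0<1$, with $C_0\approx0.5005$, such that as $\alpha\to\infty$,
\[
\alpha\cE_0\to C_0,\qquad
\alpha\cE_{\rm soft}(\rho)\to
\begin{cases}
C_1&\text{if }\rho=0,\\
1&\text{if }0<\rho<1,\\
0&\text{if }\rho=1.
\end{cases}
\]
\end{theo}

For all large $\alpha$, transfer is thus positive at $\rho=0$, negative at $\rho=1/2$, and positive again at $\rho=1$. Note that $\mu$ is held fixed as $\rho$ varies. At $\rho=0$, the penalty acts only as extra ridge regularization, which helps slightly. At intermediate $\rho$, the student inherits the large norm of the source and loses its relative margin.

\section{Technical Details}\label{s_tech}

\subsection{Technical Tool: Inverting the Optimality Conditions}

Let $D=X-\operatorname{prox}_{b\ell(Y;\cdot)}(X)$. We use three standard properties of $D$. It is nondecreasing and $1$-Lipschitz in $X$. Its absolute value is nondecreasing in $b$. Finally, $|D|\le b|g|$ for every $g\in\partial\ell(Y;X)$. Define the set of admissible parameters
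\[
\mathcal K=\{(\delta,m,n):0\le\delta<1,\ n\ge0,\ m^2\le\delta n\}.
\]

\begin{lema}[Optimality Conditions]\label{l_kkt}
Under Assumption~\ref{a_loss}, problem \eqref{scalar} has a unique minimizer for each point of $\mathcal K$. The minimizer has $r>0$ and is continuous on $\mathcal K$. A pair $(q,r)$ with $r>0$ is the minimizer if and only if, for some $b>0$,
\begin{equation}\label{kkt}
\kappa=\lambda b+\frac{\alpha\E[HD]}{r},\qquad
m=(\delta+\lambda b)q+\alpha\E[SD],\qquad
\alpha\E D^2=\Omega .
\end{equation}
Likewise, for $\mu>0$, problem \eqref{soft} has a unique minimizer. It has $r>0$ and is characterized by the existence of $b>0$ such that, with $k=(\lambda+\mu)b$,
\begin{equation}\label{kktsoft}
1=k+\frac{\alpha_t\E[HD]}{r},\qquad
\mu bU=kq+\alpha_t\E[SD],\qquad
r^2=(\mu bV)^2+\alpha_t\E D^2 .
\end{equation}
\end{lema}

\begin{IEEEproof}
Write $\Omega=\kappa r^2-P(q)$, where $P(q)=\delta q^2-2mq+m^2+\kappa n$. On $\mathcal K$, this polynomial is nonnegative. By Lagrange duality, \eqref{scalar} is equivalent to the convex program
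\begin{equation}\label{lift}
\min_{q,r\in\R,\ Z\in L^2}\ \frac\lambda2z+\alpha\E\ell(Y;Z)
\quad\text{s.t.}\quad\sqrt{\alpha\E(X-Z)^2+P(q)}\le\sqrt\kappa\,r .
\end{equation}
The constraint implies $\sqrt\alpha\,\big|\|Z\|_{L^2}-\sqrt z\big|\le\sqrt z$. Together with Assumption~\ref{a_loss}(b), this makes the feasible sublevel sets bounded, so a minimizer exists. Taking $Z=X$ and $r$ large gives a strictly feasible point. Hence there is a Lagrange multiplier $\nu\ge0$.

Suppose that $\nu=0$. Then the minimizer is unconstrained, so $0\in\partial\ell(Y;Z)$ almost surely. If $\lambda>0$, we also have $r=0$. If $\lambda=0$, then $Z$ is a function of $Y$, so the constraint gives $\alpha r^2\le\kappa r^2$ and again $r=0$. In both cases $Z=qS$, contradicting Assumption~\ref{a_loss}(c). Thus $\nu>0$.

Suppose next that $r=0$, so that $Z=qS$. The derivative $\ell'(Y;qS)$ is independent of $H$. Moving to $(q,\epsilon,qS+\epsilon H)$ therefore changes the Lagrangian by $-\nu\sqrt\kappa\,\epsilon+o(\epsilon)$, a contradiction. Thus $r>0$, and the constraint is active and differentiable. With $b=\sqrt\kappa\,r/\nu$, stationarity in $Z$ gives $Z=X-D$. The remaining Karush--Kuhn--Tucker conditions are \eqref{kkt}. They are sufficient by convexity.

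If $\lambda>0$, uniqueness of $(q,r)$ follows from strict convexity. If $\lambda=0$, then $Z$ is unique, and it determines $(q,r)$ through the first two equations of \eqref{kkt}.

For continuity, note that $\Omega=\alpha\E D^2>0$ at the minimizer, since otherwise $\ell(Y;\cdot)$ would be almost surely constant. The minimum of $\E\ell(Y;Z)$ over a ball around $X$ is finite and convex in $(q,r)$ and the radius, hence continuous at positive radii. After minimizing over $Z$, the objective of \eqref{lift} is thus jointly continuous in $(q,r,\delta,m,n)$ near the minimizer. It is convex in $(q,r)$ with a unique minimizer, which is therefore continuous.

For \eqref{soft}, add a scalar variable $x$. Use the objective $\frac{\lambda+\mu}2z-\mu Uq-\mu Vx+\alpha_t\E\ell(Y;Z)$ and the constraint $\sqrt{\alpha_t\E(X-Z)^2+x^2}\le r$. Now $\nu>0$ because $\mu V>0$. The rest of the argument is unchanged, and gives $x=\mu bV$ and \eqref{kktsoft}.
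\end{IEEEproof}

Our monotonicity proofs read \eqref{kkt} in the reverse direction. We fix the student $(q,r)$ and ask which rates and sources produce it.

\begin{lema}[Sources Producing a Given Student]\label{l_curve}
Fix $q\in\R$ and $r>0$. For every $b>0$, the system \eqref{kkt} has a unique solution $(\delta(b),m(b),n(b))\in\R^3$. This solution is continuous in $b$, satisfies $\delta(b)<1$, and tends to $(1,q,z)$ as $b\downarrow0$. Whenever it lies in $\mathcal K$, the corresponding minimizer of \eqref{scalar} is $(q,r)$.
\end{lema}

\begin{IEEEproof}
Gaussian integration by parts gives $\kappa(b)=\lambda b+\alpha\E[\partial_XD]$. If the loss is $s$-strongly convex, then $\partial_XD\ge sb/(1+sb)$. Hence $\kappa(b)>0$, and $\kappa(b)$ is at least a constant times $b$ for small $b$. The second equation determines $m$, and the third gives
\[
n=z-\frac{\alpha\E D^2+(q-m)^2}{\kappa}.
\]
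Since $\|D\|_{L^2}=O(b)$, each of $\kappa$, $q-m$ and $z-n$ is $O(b)$. The last claim follows from Lemma~\ref{l_kkt}.
\end{IEEEproof}

For the examples, we also use the stability of nondegenerate zeros. Suppose that continuous maps converge uniformly near a zero of a $C^1$ map whose Jacobian there is invertible. By Brouwer's theorem, they eventually have zeros converging to it. If the convergence is in $C^1$, jointly with parameters in a compact set, then the implicit function theorem shows that these zeros converge in $C^1$ as functions of the parameters. Lemma~\ref{l_kkt} identifies any solution found this way as the minimizer.

\subsection{Analysis of the Rescaled Source}

We prove Theorem~\ref{th_scale}. If $q_s=0$, then $\rho$ plays no role. Otherwise, take $\rho_1<\rho_2$ and put $k_i=\rho_i|q_s|/\sqrt N$, so that $k_1<k_2\le1$. At similarity $\rho_i$ and rate $\delta>0$, varying $\gamma$ produces exactly the pairs $(m,n)$ with $n\ge0$ and $m^2=k_i^2\delta n$.

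Fix $(\delta,\gamma)$ at similarity $\rho_1$, and let $(q,r)$ be the resulting student. We show that the infimum at $\rho_2$ is at most $\mathcal G(q,r)$. This is immediate if $\delta=0$ or $\gamma=0$. If $q^2\le k_2^2z$, copy the second source, scaled to have norm $\sqrt z$ and overlap $k_2\sqrt z\ge q$. Assumption~\ref{a_pred} then gives the claim. This case includes $\delta=1$.

In the remaining case, let $b_1$ solve \eqref{kkt}, and consider
\[
\phi(b)=m(b)^2-k_2^2\,\delta(b)n(b)
\]
along the curve of Lemma~\ref{l_curve}. We have $\phi(b_1)<0$ and $\phi(0+)=q^2-k_2^2z>0$. Let $b_2$ be the largest zero of $\phi$ below $b_1$. On $(b_2,b_1]$, the product $\delta(b)n(b)$ is positive, so both factors keep their positive signs. The point at $b_2$ therefore belongs to $\mathcal K$, and its minimizer is $(q,r)$.

If $\delta(b_2)>0$, this point is attainable at similarity $\rho_2$. Otherwise it has the form $(0,0,n)$. It is then the limit of the attainable points $(\delta',k_2\sqrt{\delta'n},n)$ as $\delta'\downarrow0$, and the claim follows from the continuity of the minimizer and of $\mathcal G$. \hfill$\blacksquare$

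\subsection{Analysis of Independent Noise}

We prove Theorem~\ref{th_ind}. Let $e=(q-c)^2+r^2$, and let
\[
x=N-2c\rho q_s+c^2
\]
be the excess error of the copied source. Here $D=-\Psi_b(W-(q-c)S-rH)$. Integration by parts gives $\E[HD]=r\E\Psi_b'$ and $\E[SD]=(q-c)\E\Psi_b'$. The target system \eqref{kkt} therefore reduces to
\begin{equation}\label{two}
\kappa=K(e,b),\qquad\delta x=e-\frac{R(e,b)}{K(e,b)},
\end{equation}
together with $q=m+c(\kappa-\lambda b)$. The same calculation for the source gives $q_s=c\alpha_s\E\Psi_b'$. This is positive because $\widehat\ell$ is not affine. Thus $x$ is strictly decreasing in $\rho$.

Conversely, let $(e,b)$ solve \eqref{two} with $0<\delta<1$, and define $q$ as above. By convexity of the square,
\[
(q-c)^2=\big(\delta(U-c)-c\lambda b\big)^2\le\delta x+c^2\lambda^2b^2/\kappa<e .
\]
Hence $r^2=e-(q-c)^2$ is positive. By Lemma~\ref{l_kkt}, the excess error at rate $\delta$ is $e$.

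We claim the following. If $K(e,b_1)<1$ and the ratio $(e-R/K)/(1-K)$ at $(e,b_1)$ exceeds $x$, then some rate achieves excess error at most $e$. If $x\le e$, take $\delta=1$. Otherwise, keep $e$ fixed and consider
\[
\phi(b)=e-R/K-(1-K)x .
\]
We have $\phi(b_1)>0$. As in Lemma~\ref{l_curve}, both $K$ and $R/K$ vanish as $b\downarrow0$, so $\phi(0+)=e-x<0$. Let $b_2<b_1$ be a zero of $\phi$. Since $R$ is nondecreasing in $b$,
\[
R(e,b_2)\le R(e,b_1)<eK(e,b_1)<e .
\]
If $K(e,b_2)\ge1$, this would give $\phi(b_2)>0$. Therefore $\delta=1-K(e,b_2)$ lies in $(0,1)$, and $(e,b_2)$ solves \eqref{two}. This proves the claim.

By the claim, any excess error attained with $0<\delta<1$ can be matched when $x$ is smaller. The same is clear for $\delta\in\{0,1\}$. Hence $\Gamma$ is nondecreasing. The claim also shows that transfer is positive when $x<\bar x$. Conversely, if a rate $\delta\in(0,1)$ improves on $\cE_0$, then \eqref{two} gives $x\le\bar x$. If the rate $\delta=1$ improves on $\cE_0$, take $e=x$ and $b\downarrow0$ in \eqref{thr} to get $x\le\bar x$. \hfill$\blacksquare$

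\subsection{Construction of the Phase Diagrams}

Fix $\alpha_s\ge\alpha_t\ge5$. Choose $s_0$ so that $\mathbb P(|S|\le s_0)=4/\alpha_t$, and let $v=\E[S^2\mid|S|\le s_0]$. The quantity $v$ decreases with $\alpha_t$, is $O(\alpha_t^{-2})$, and is about $0.438$ at $\alpha_t=5$. In particular, $v<1/2$. Put
\[
h=1-\rho,\quad\omega=\frac{1+\delta}2,\quad d=\delta+v\kappa,\quad
\delta_s=1-\frac{\alpha_t}{\alpha_s},\quad\vartheta=\frac{1+\delta_s}{1+3\delta_s}\in\Big(\frac12,1\Big].
\]
For $\beta\in(0,1)$, define
\begin{equation}\label{Q}
Q(h,\delta)=Q_2h^2-2Q_1h,\qquad
Q_2=\frac{(1-v)(\frac12-v)\kappa\delta^2}{\omega d^2},\qquad
Q_1=\delta\Big(\frac\beta d-\frac1\omega\Big).
\end{equation}
The next lemma, proved in the Appendix, says that any function of $\delta$ with small slope can be added to the error.

\begin{lema}[Realization]\label{l_real}
Fix $e_0>0$ and $\kappa_0\in(0,1)$ with $\kappa_0\le\alpha_t/\alpha_s$. There is $j_0>0$ with the following property. Let $\beta\in(0,1)$, and let $J:\R\to\R$ be smooth with $J(0)=0$ and $|J'|\le j_0$. Then there are centered linear models, indexed by $M\to\infty$ and with slope $c=1-\beta$, for which the following hold.
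\begin{itemize}
\item[(i)] Uniformly over $h\in[0,1]$ and $\delta\in[0,1-\kappa_0]$, the excess error converges, together with its derivative in $\delta$, to
\[
\beta^2+e_0+J(\delta)+Q(h,\delta).
\]
\item[(ii)] At every rate, the excess error is at least $\delta x_M(h)$, with equality at $\delta=1$. Uniformly in $h$,
\[
x_M(h)\to\beta^2+2ch+\vartheta\big(e_0+J(\delta_s)\big).
\]
\end{itemize}
\end{lema}

\subsubsection{Proof of Theorem~\ref{th_any}}
Regard $f$ as a function of $h\in I=[h_0,1]$, where $h_0=1-\bar\rho$. Set
\[
e_0=(1-2v)h_0/2,\qquad\kappa_0=\min\{e_0/2,\alpha_t/\alpha_s\},
\]
and take $j_0$ from Lemma~\ref{l_real}. For $\beta\in(2v,1)$, we can write
\[
Q_1=\Big(1-v-\frac\beta2\Big)\frac{\delta(\eta-\delta)}{\omega d},\qquad
\eta=\frac{\beta/2-v}{1-v-\beta/2}.
\]
Thus $Q(h,0)=0$, and $Q\ge0$ for $\delta\in[\eta,1]$. Since $d\ge v$ and $\omega\ge1/2$, there is $C_v>0$, depending only on $v$, such that $|\partial_\delta Q|\le C_v\eta$ on $I\times[0,\eta]$. As $\beta\downarrow2v$, we have $\eta\downarrow0$. We may therefore fix $\beta$ so that
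\[
2C_v\eta\le j_0,\qquad\eta<1-\kappa_0,\qquad c\ge(1-2v)/2 .
\]
If $\alpha_s>\alpha_t$, then $\vartheta<1$, and we also require $\vartheta(e_0+2C_v\eta)<e_0$.

We now choose the cost of each rate. For a constant $\zeta>0$ to be fixed below, let
\[
J_0(\delta)=\max\Big\{0,\ \max_{h\in I}\big[-Q(h,\delta)-\zeta f(h)\big]\Big\},\qquad0\le\delta\le1 .
\]
This function is $C_v\eta$-Lipschitz, and it vanishes at $0$ and on $[\eta,1]$. Extend it by zero to $\R$. The function $\min\{2C_v\eta\delta,\ J_0(\delta)+\zeta\varepsilon/8\}$ is linear near $0$. Mollifying it with a narrow even kernel gives a smooth $J$ such that
\[
J(0)=0,\quad J'(0)=2C_v\eta,\quad|J'|\le2C_v\eta,\quad
J_0<J\le J_0+\zeta\varepsilon/4\ \text{ on }(0,1].
\]
Let $\Delta=J+Q$. By construction, for all $h\in I$,
\begin{equation}\label{low}
\Delta(h,\delta)>-\zeta f(h)\ \text{ for }\delta\in(0,1],\qquad\partial_\delta\Delta(h,0)\ge C_v\eta .
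\end{equation}

We next show that this lower bound is nearly attained. The ratio $Q_1/Q_2$ is continuous on $(0,\eta)$, with limits $+\infty$ at $0$ and $0$ at $\eta$. So each $h\in I$ equals $Q_1/Q_2$ at some rate $\delta_h\in(0,\eta)$. These rates are bounded away from $0$. Hence $Q_2(\delta_h)\ge A_0$ for some $A_0>0$ independent of $h$ and $\zeta$. Completing the square gives
\[
J_0(\delta_h)+Q(h,\delta_h)=\max\Big\{-Q_2h^2,\ \max_{h'\in I}\big[-Q_2(h'-h)^2-\zeta f(h')\big]\Big\}.
\]
Choose $h_1\in(0,h_0]$ so that $|f(h')-f(h)|\le\varepsilon/4$ whenever $|h'-h|\le h_1$. Then choose $\zeta$ so that $\zeta\max f\le A_0h_1^2$. The right side above is at most $-\zeta(f(h)-\varepsilon/4)$, and therefore
\begin{equation}\label{up}
\Delta(h,\delta_h)\le-\zeta\big(f(h)-\varepsilon/2\big).
\end{equation}

Finally, apply Lemma~\ref{l_real} and let $\Delta_M=\cE(1-h,\delta)-\cE_0$. We have $\Delta_M(h,0)=0$. On $I\times[0,1-\kappa_0]$, both $\Delta_M$ and $\partial_\delta\Delta_M$ converge uniformly, to $\Delta$ and $\partial_\delta\Delta$. By \eqref{low}, there is $\delta'>0$ such that the following statements hold for all large $M$ and all $h\in I$.
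\begin{itemize}
\item For $0<\delta\le\delta'$, we have $\partial_\delta\Delta_M>0$, so $\Delta_M>0$.
\item For $\delta'\le\delta\le1-\kappa_0$, compactness gives $\Delta_M>-\zeta f(h)$.
\item For $\delta\ge1-\kappa_0$, part (ii) of the lemma gives $\Delta_M>0$. Indeed, $2ch\ge2e_0$ and $(1-\kappa_0)(\beta^2+2e_0)>\beta^2+e_0$.
\end{itemize}
Thus $\Delta_M>-\zeta f$ at every positive rate. This proves $\Gamma\le\zeta f$ and the statement about the zeros of $f$. By \eqref{up}, we also have $\Gamma\ge\zeta(f-\varepsilon)$ for large $M$. If $\alpha_s>\alpha_t$, then $\lim_Mx_M(0)<\beta^2+e_0$, so copying the source helps near $\rho=1$. \hfill$\blacksquare$

\subsubsection{Proof of Proposition~\ref{pr_large}}
Apply Lemma~\ref{l_real} with $\beta=1/4$, $e_0=v$, $J=0$ and $\kappa_0\le1/4$. At $h=0$, parts (i) and (ii) bound the excess error below by $\frac34\beta^2-o(1)>1/32$, uniformly in $\delta$.

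At $h=1$, take $\delta=v/(3+v)$, so that $\delta/d=\beta$. Since $(1-v)(\frac12-v)\kappa\le\omega$, we have $Q_2\le\beta^2$. Also, $Q_1\ge\beta^2-2\delta$. The limiting excess error is therefore at most $e_0+4\delta<3v=O(\alpha_t^{-2})$. \hfill$\blacksquare$

\subsection{Analysis of the Support Vector Machine}

We prove Theorem~\ref{th_svm}. Put $\Lambda=\lambda+\mu$ and $(u_1,u_2)=(\mu/\Lambda)(U,V)$. We seek solutions of \eqref{kktsoft} with $q>0$, in the variables
\[
\theta=r/q,\qquad\Theta=c_0\alpha\theta,\qquad\tau=1/r,\qquad\iota=r/b,\qquad\text{where }c_0=\sqrt{2/\pi}.
\]
The classification error is $\arctan(\theta)/\pi$. When $\Theta$ is bounded, $\alpha$ times the error is $\Theta/\sqrt{2\pi}+o(1)$.

For the hinge loss, $D=-Y\min\{(1-YX)_+,b\}$. Let $B=1/\iota$ and $\psi(x)=\min\{x_+,B\}$. Write $M_j(x)=\E(x-H)_+^j$, and define
\begin{align*}
I_1&=\int_0^\infty\E\psi'(\tau-s-H)\,ds=M_1(\tau)-M_1(\tau-B),\\
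I_2&=\int_0^\infty\E\psi^2(\tau-s-H)\,ds=\tfrac13\big[M_3(\tau)-M_3(\tau-B)\big]-BM_2(\tau-B),\\
I_3&=\int_0^\infty s\,\E\psi(\tau-s-H)\,ds=\tfrac16\big[M_3(\tau)-M_3(\tau-B)\big].
\end{align*}
Setting $B=\infty$ for $\iota\le0$ extends these to $C^1$ functions of $(\tau,\iota)$. Let $\widetilde I_j$ be the same integrals with the additional weight $e^{-\theta^2s^2/2}$. They converge locally uniformly to $I_j$ as $\theta\to0$. The variable $|S|/\theta$ has density $c_0\theta e^{-\theta^2s^2/2}$, and $YH$ is standard Gaussian and independent of it. Hence \eqref{kktsoft} becomes
\begin{equation}\label{svm}
1-k=\Theta\widetilde I_1,\qquad
k\Big(1-\frac{u_1}q\Big)=\Theta\theta^2\widetilde I_3,\qquad
1=(ku_2\tau)^2+\Theta\widetilde I_2,
\end{equation}
where $k=\Lambda/(\iota\tau)$. With $\mu=0$, these are the equations without transfer.

\subsubsection{No Transfer and the Orthogonal Source}
Suppose that $u_1=0$, $u_2=o(\alpha^2)$ and $c_0^2\Lambda\alpha^2\to L$. The second equation reads $\iota\tau\Theta^3\widetilde I_3=c_0^2\Lambda\alpha^2$, which forces $\iota>0$. Substituting $k=\Theta\theta^2\widetilde I_3=O(\alpha^{-2})$ in the other two equations gives the limiting system
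\begin{equation}\label{svmlim}
\Theta I_1=1,\qquad\Theta I_2=1,\qquad\iota\tau\Theta^3I_3=L .
\end{equation}

Let $\Phi$ be the standard Gaussian distribution function. We have
\[
M_1=\tau\Phi+\Phi',\qquad M_2=\tau M_1+\Phi,\qquad M_3=\tau M_2+2M_1 .
\]
The function $M_3/3-M_1$ is negative at $0$ and has derivative $\tau M_1$. It therefore has a unique positive root $\tau_0$. At this root,
\begin{equation}\label{root}
\tau_0\Phi=(1-\tau_0^2)M_1,\qquad\text{equivalently}\qquad(1-\tau_0^2)\Phi'=\tau_0^3\Phi .
\end{equation}
If $\tau_0^2\ge1/2$, the left side of the last equation is below $0.16$ and the right side is above $0.17$. Hence $\tau_0^2<1/2$. Numerically, $\tau_0\approx0.639$.

For $L=0$, the system \eqref{svmlim} has the solution $(\Theta,\tau,\iota)=(1/M_1(\tau_0),\tau_0,0)$. Its Jacobian is invertible because $\partial_\tau(I_2-I_1)=\tau_0M_1(\tau_0)>0$ and $I_3>0$. Since $\lambda\alpha^2\to0$, stability of this zero gives
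\[
\alpha\cE_0\to C_0=\frac1{\sqrt{2\pi}\,M_1(\tau_0)}<1 .
\]
Since $\lambda\alpha_s^2\to0$, the same argument applies to the source. It gives $r_s\to1/\tau_0$ and $q_s\asymp\alpha^{3/2}$.

At $\rho=0$, we thus have $u_1=0$ and $u_2=O(\alpha^{3/2})$, so \eqref{svmlim} applies with $L=c_0^2\mu_0$. For small $L>0$, the implicit function theorem gives a nondegenerate solution with finite $B$. As $L\downarrow0$, we have $B\to\infty$ and $\tau\to\tau_0$. Let $\epsilon=M_1(\tau-B)>0$. The tail estimate $M_j(-x)\sim j!\,\Phi'(x)/x^{j+1}$ gives
\[
BM_2(\tau-B)=(2+o(1))\epsilon,\qquad M_3(\tau-B)=o(\epsilon).
\]
The equation $I_1=I_2$ then yields $\tau-\tau_0=(1+o(1))\epsilon/(\tau_0M_1(\tau_0))$. By \eqref{root},
\[
I_1-M_1(\tau_0)=\epsilon\Big(\frac{\Phi(\tau_0)}{\tau_0M_1(\tau_0)}-1+o(1)\Big)=\epsilon\big(\tau_0^{-2}-2+o(1)\big)>0 .
\]
Therefore $C_1=1/(\sqrt{2\pi}\,I_1)<C_0$ for all sufficiently small $\mu_0$.

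\subsubsection{Intermediate Similarity}
For $0<\rho<1$, both $u_1$ and $u_2$ have order $\alpha^{3/2}$. Use the unknowns $\Theta$, $\sigma=u_1/q$ and $j=ku_2\tau$. On compact sets of positive values,
\[
\tau=O(\alpha^{-1/2}),\qquad\iota=\Lambda u_2/j=O(\alpha^{-1/2}),\qquad k\asymp\theta\asymp\alpha^{-1}.
\]
After dividing its second equation by $k$, the system \eqref{svm} converges to
\[
\Theta M_1(0)=1,\qquad\sigma=1,\qquad j^2+\tfrac13\Theta M_3(0)=1 .
\]
This has the nondegenerate solution $(\Theta,\sigma,j)=(\sqrt{2\pi},1,1/\sqrt3)$. Hence $\alpha\cE_{\rm soft}(\rho)\to1$.

\subsubsection{The Aligned Source}
For $\rho=1$, we have $u_1\asymp\alpha^{3/2}$ and $u_2\to1/\tau_0$. Use the unknowns $(k,\sigma,j)$. On compact sets of positive values, $\tau=j/(ku_2)$ is bounded and $\Theta=O(\alpha^{-1/2})$. The system \eqref{svm} converges to $k=1$, $k(1-\sigma)=0$ and $j^2=1$. Its solution $(1,1,1)$ is nondegenerate. Hence $\Theta\to0$, which completes the proof. \hfill$\blacksquare$

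\section{Conclusion}\label{s_con}

Convexity of the loss does not imply a single transition from negative to positive transfer. In the model of Dhifallah and Lu, the two phases can be placed on any two disjoint compact sets of similarities below $1$, even when the freezing rate is optimized. There is at most one transition when the teacher is linear with independent noise, or when the scale of the source is also optimized. Our hard transfer construction uses real-valued labels, and our classification example uses soft transfer. We have not determined whether hard transfer with the sign teacher, without rescaling, always has at most one transition.

\section{Appendix: Proof of Lemma~\ref{l_real}}

\subsection{Construction of the Loss and the Link}

Let $F=e_0+J$. With $\delta=1-\kappa$ and $\omega=1-\kappa/2$, define
\begin{equation}\label{G}
\bar r_s^2=\vartheta F(\delta_s),\qquad G(\kappa)=\kappa\big[\omega F(\delta)-\delta\bar r_s^2\big],\qquad\kappa\in[\kappa_0/2,3/2].
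\end{equation}
The change of variable $b=\kappa/(2-\kappa)$ maps this interval increasingly onto an interval $[b_-,b_+]$. When $J=0$,
\[
G=e_0\kappa\big[1-\vartheta+(\vartheta-\tfrac12)\kappa\big],\qquad
\frac G{b^2}=e_0(2-\kappa)^2\Big[\frac{1-\vartheta}\kappa+\vartheta-\frac12\Big].
\]
In this case $\bar r_s^2>0$, $G>0$, $G'>0$ and $(G/b^2)'<0$. Choose $j_0$ so that these strict inequalities persist whenever $J(0)=0$ and $|J'|\le j_0$. This choice does not involve $\beta$. Then $g(b)=\sqrt{G}$ is smooth, with $g'>0$ and $(g/b)'<0$.

Let $w=2+g(b_+)+g(b_+)/b_+$. Define an odd function $\chi$ by
\[
\chi(x)=
\begin{cases}
\min\{(x-1)_+,\ g(b_+)/b_+\}&\text{if }0\le x\le w-g(b_+),\\
g(b)/b&\text{if }x=w-g(b)\text{ with }b\in[b_-,b_+],\\
g(b_-)/b_-&\text{if }x\ge w-g(b_-).
\end{cases}
\]
The inequalities on $g$ make $\chi$ nondecreasing, Lipschitz and piecewise $C^1$. Define the loss by
\[
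\widehat\ell_M(0)=0,\qquad\widehat\ell_M'(x)=M\chi(x/M)+x/M^2 .
\]
It is even and strongly convex, and its derivative is Lipschitz.

For $M>s_0$, generate the label as follows. Independently of $S$, declare the sample an outlier with probability $1/(\alpha_tM^2)$.
\begin{enumerate}
\item For an outlier, set $Y=cS\pm Mw$ with a fair sign.
\item For any other sample with $|S|>s_0$, set $Y=cS$.
\item For any other sample with $|S|\le s_0$, set $Y=S+M\epsilon$, where $\epsilon\in\{-1,1\}$ has conditional mean $-\beta S/M$.
\end{enumerate}
Then $W=Y-cS$ is bounded and $\E[W\mid S]=0$. This is a centered linear model.

\subsection{Convergence of the Optimality Conditions}

Put $a=q-1$ and $t=b/(1+b)$. We claim that, in $C^1$ on compact subsets of $\{r>0,\ b_-<b<b_+\}$,
\begin{equation}\label{lim}
\alpha_t\E[HD]\to2tr,\qquad\alpha_t\E[SD]\to2tva,\qquad\alpha_t\E D^2\to2t^2(va^2+r^2)+g(b)^2 .
\end{equation}

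We have $D=-\Psi_b(Y-X)$, where $\Psi=\Psi_b(x)$ solves $\Psi=b\,\widehat\ell_M'(x-\Psi)$. For each $b$, apart from finitely many $x$,
\[
0\le\partial_x\Psi\le1,\qquad\partial_b\Psi=(1-\partial_x\Psi)\Psi/b .
\]
Since $r>0$, the expectations are $C^1$ and can be differentiated under the integral sign. We consider the three types of sample in turn.

For type 1, the residual is $\pm Mw+u$ with $u=cS-X$. The equation $y=b\chi(w-y)$ has the unique solution $y=g(b)$, and $\chi$ is $C^1$ near $w-g(b)$. The implicit function theorem gives $\Psi/M\to\pm g(b)$ and $\partial_b\Psi/M\to\pm g'(b)$. Moreover, $|\Psi|\le Mw+|u|$, and $\alpha_t$ times the probability of this type is $M^{-2}$. These samples therefore contribute $g^2$ to the third limit and $2gg'$ to its derivative in $b$. Their contribution to every other function or first derivative in \eqref{lim} is $O(1/M)$.

For type 2, the residual is $u=cS-X$. For large $M$, we have $\Psi=bu/(M^2+b)$. Thus $\Psi$ and its derivatives tend to zero, and $|\Psi|\le|u|$.

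For type 3, the residual is $M\epsilon-u$ with $u=aS+rH$, which is almost surely nonzero. Solving on the two linear pieces of $\widehat\ell_M'$ adjacent to $M\epsilon$ gives
\[
D\to tu\,\mathbf 1\{\epsilon u<0\},
\]
together with its first derivatives. Also, $|D|\le|u|+b/M$. The sign $\epsilon$ is asymptotically fair given $(S,H)$, and $\alpha_t\mathbb P(|S|\le s_0)=4$. These samples give the remaining terms of \eqref{lim}.

The same limits hold along any convergent sequence of $(q,r,b)$ in the stated domain. Dominated convergence therefore proves the claim.

\subsection{Solution of the Limiting System}

Insert \eqref{lim} into \eqref{kkt}, with $\lambda=0$. For the source, the right sides of \eqref{lim} are divided by $\kappa_s=\alpha_t/\alpha_s$. The equations become
\[
2t=\kappa_s,\qquad a=0,\qquad(1-\kappa_s/2)r^2=G(\kappa_s)/\kappa_s .
\]
By \eqref{G} and the definition of $\vartheta$, the solution is $(q,r)=(1,\bar r_s)$.

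For the target, we then have $m=\delta(1-h)$ and $n=\delta(1+\bar r_s^2)$. The first two equations give
\[
2t=\kappa,\qquad a=-\delta h/d,\qquad q-m=\kappa\big(1+(1-v)a\big).
\]
With $e=a^2+r^2$, the third equation divided by $\kappa$ reads
\[
\frac\kappa2\big[e-(1-v)a^2\big]+\frac G\kappa=e-\delta\bar r_s^2-2\delta h-\kappa(1-v)^2a^2 .
\]
Using \eqref{G}, we obtain
\[
e=F(\delta)+\frac{2\delta h+\kappa(1-v)(\frac12-v)a^2}{\omega}.
\]
The excess error is therefore
\[
(a+\beta)^2+r^2=e+2\beta a+\beta^2=\beta^2+F(\delta)+Q(h,\delta).
\]
This solution has $r>0$, because the third equation also reads $\kappa\omega r^2=P(q)+\kappa^2va^2/2+G$, with $P\ge0$ as in Lemma~\ref{l_kkt}.

Both limiting systems are triangular in $(b,a,r)$. For the target, the diagonal entries of the Jacobian are, up to sign, $2/(1+b)^2$, $d$ and $2\kappa\omega r$. They are bounded away from zero for $h\in[0,1]$ and $\kappa\in[\kappa_0,1]$. For the source, they are $2/(\kappa_s(1+b)^2)$, $v$ and $(2-\kappa_s)\bar r_s$. All these solutions have $b$ in a compact subset of $(b_-,b_+)$. Apply stability of zeros first to the source and then to the target. Together with Lemma~\ref{l_kkt}, this gives $(q_s,r_s)\to(1,\bar r_s)$ and proves (i).

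For (ii), let $x_M=N-2c\rho q_s+c^2$. This is the excess error at $\delta=1$, and it converges uniformly to $\beta^2+2ch+\bar r_s^2$. For $\delta<1$, the minimizer has $\Omega\ge0$, which gives
\[
(q-c)^2+r^2\ge n-2cm+\delta c^2+\frac{(q-m-\kappa c)^2}\kappa\ge\delta x_M .
\]
This completes the proof. \hfill$\blacksquare$

\end{document}
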